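\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\SP}{\mathrm{sp}}
\newcommand{\JT}{\mathrm{jt}}
\newcommand{\OP}{\mathrm{op}}
\newcommand{\cS}{\mathcal{S}_{\mu,L}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[Sharp constants for the essential convergence rate]{Sharp constants for the essential convergence rate of linear-span dynamics in optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{optimization, ordinary differential equations, lower bounds, joint spectral radius}

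\begin{abstract}
The essential convergence rate of Ushiyama, Sato and Matsuo is the rate of an optimization ODE in the time scale where its Jacobian has unit size. We determine how fast this rate can be for dimension-free ODEs that satisfy a linear span condition and have the minimizer as an equilibrium. Any finite number of auxiliary variables and simultaneous gradient evaluations is allowed, and the coefficients may depend on time and state. Consider $C^2$ strongly convex functions with condition number $\kappa\ge53$, and let $\re^{-\delta k}$ be Nesterov's lower bound for $k$ iterations. If size means the asymptotic joint spectral radius, the supremum of the achievable exponents is exactly $\re^{1+\delta}\delta$. If it means the asymptotic operator norm, the supremum is $\delta\sinh s$, where $s-\coth s=\delta$. As $\kappa\to\infty$, a unit of time is thus worth $\re$ or $1.5088\ldots$ iterations. With the spectral radius itself, every exponent below $1$ is achievable, whatever $\kappa$ is. For globally $1$-Lipschitz ODEs of this form designed for a given long horizon, the same two constants give the asymptotically exact optimal errors for nonexpansive fixed-point problems and for convex quadratics.
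\end{abstract}
\maketitle

\section{Introduction}
An ordinary differential equation (ODE) that models an optimization method has no intrinsic unit of time. For example, consider
\[
 \min_x f(x),
\]
where $f$ is $\mu$-strongly convex and $L$-smooth, with minimizer $x^\star$ and $\kappa:=L/\mu>1$. The gradient flow $\dot x=-a\nabla f(x)$ satisfies $\|x(t)-x^\star\|=\OO(\re^{-a\mu t})$, and $a$ is at our disposal. Iterative methods have no such freedom. There is a quadratic function on $\ell^2$ on which every method that moves in the span of its past gradients satisfies
\begin{equation}\label{delta}
 \|x^{(k)}-x^\star\|\ge \re^{-\delta k}\|x^{(0)}-x^\star\|,\qquad
 \delta:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\sim\frac2{\sqrt\kappa};
\end{equation}
see \cite[Theorem 2.1.13]{Nesterov}.

ODE models have been widely used since the work of Su--Boyd--Cand\`es~\cite{Su}, and Wibisono et al.~\cite{Wibisono} observed that a change of time gives them any rate. Ushiyama--Sato--Matsuo~\cite{USM1} removed this ambiguity by choosing the time scale in which the Jacobian has spectral radius $\Theta(1)$. They called the resulting rate the \emph{essential convergence rate}. In~\cite{USM2} they fixed the asymptotic spectral radius to be $1$, so that the exponent $q$ of a rate $\re^{-qt}$ is meaningful.

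However, this does not tell us how large $q$ can be. The discussion after \cite[Definition~4]{USM2} points out that, for lack of lower bounds, no essential rate can be identified as tight. The closest earlier result we know is due to Muehlebach--Jordan~\cite[Proposition~3.2]{MJ}. It gives $q=\OO(1/\sqrt\kappa)$ for autonomous higher-order ODEs with bounded characteristic roots. It provides no sharp constant and does not cover time-dependent coefficients.

In this paper, we find the optimal exponent among nonlinear, non-autonomous ODEs satisfying a span condition like the one behind~\eqref{delta}. The objective functions are $C^2$, the dimension is unrestricted, and, as in~\cite{USM2}, the rate and the size of the Jacobian are measured as $t\to\infty$ along each solution. For $\kappa\ge53$ the answer is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
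size of the Jacobian & supremum of $q$ & $q/\delta$ as $\kappa\to\infty$\\
\hline
spectral radius & at least $1$ & $\infty$\\
joint spectral radius & $\re^{1+\delta}\delta$ & $\re$\\
operator norm & $\delta\sinh s$, where $s-\coth s=\delta$ & $1.5088\ldots$\\
\hline
\end{tabular}
\end{center}
The first row shows that the original normalization forces no slowdown as $\kappa$ grows. The second normalization agrees with the original one whenever the Jacobian matrix converges, and it has an exact optimum. In Section~\ref{sec4} we obtain the same two constants for two problems with sublinear rates, where the vector field is globally $1$-Lipschitz and the error bound is uniform over the problem class.

\section{Preliminary: dynamics and their speed}
Let $X$ be a real separable Hilbert space of finite or infinite dimension. We write $\cS$ for the class of $C^2$ functions on such spaces with $\mu I\preceq\nabla^2f\preceq LI$. On $X^m$ we use the norm $\|y\|^2=\sum_i\|y_i\|^2$. Real matrices act on tuples by forming linear combinations of their components, and $\nabla f$ acts componentwise. For a matrix polynomial $M(\lambda)$ and an operator $H$ on $X$, the corresponding block operator is $M(H)$. If $H$ is self-adjoint, $\|M(H)\|$ is the maximum of $\|M(\lambda)\|$ over the spectrum of $H$.

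\begin{dfn}\label{dyn}
Fix integers $m,m'$ and a vector $\iota\in\RR^m$ with $\iota_1=1$. A \emph{linear-span dynamics} assigns to each $f$ an ODE on $X^m$,
\begin{equation}\label{ode}
 \dot y=g(y,t):=Ay+B\nabla f(Cy),\qquad A\iota=0,\quad C\iota=(1,\dots,1)^\top,
\end{equation}
where $A\in\RR^{m\times m}$, $B\in\RR^{m\times m'}$ and $C\in\RR^{m'\times m}$ are $C^1$ functions of $(y,t)\in X^m\times\RR_{\ge0}$, which may also depend on $f$. The output is $x=y_1$. Starting from $x^{(0)}$ means $y(0)=\iota x^{(0)}$.
\end{dfn}

The conditions on $\iota$ make $\iota x^\star$ an equilibrium. For a second-order ODE we can take $y=(x,\dot x)$ and $\iota=(1,0)^\top$. Shifted gradients and feedback damping are allowed. Nested evaluations such as $\nabla f(x-\nabla f(x))$ are excluded, since they could hide a whole algorithm in the vector field.

\begin{dfn}\label{speed}
For a global solution of~\eqref{ode}, let $J(t)=(\partial g/\partial y)(y(t),t)$. Its \emph{speeds} are
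\[
 \sigma_\SP=\limsup_{t\to\infty}\rho(J(t)),\quad
 \sigma_\JT=\inf_{|\cdot|}\limsup_{t\to\infty}|J(t)|,\quad
 \sigma_\OP=\limsup_{t\to\infty}\|J(t)\|.
\]
Here $\rho$ is the spectral radius, and the infimum is over the operator norms induced by all equivalent norms on $X^m$.
\end{dfn}

\begin{rem}
We have $\sigma_\SP\le\sigma_\JT\le\sigma_\OP$, and a linear rescaling of time multiplies all three by the same factor. The first is the quantity used in~\cite{USM2}. The second is the asymptotic joint spectral radius of the Jacobians, in the form given by Rota--Strang~\cite{RS}. If $J(t)\to J_\infty$ in norm, then $\sigma_\JT=\rho(J_\infty)$. In particular, $\sigma_\JT=\sigma_\SP$ for convergent solutions of autonomous ODEs in finite dimension.
\end{rem}

We also need the Joukowski parametrization of $[\mu,L]$, in which $\mu=0$ is allowed. For $\zeta\in\CC\setminus\{0\}$, put
\begin{gather*}
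 \lambda=\lambda(\zeta)=\frac{L+\mu}2-\frac{L-\mu}4(\zeta+\zeta^{-1}),\\
 u=\frac{\lambda-\mu}{L-\mu}=-\frac{(\zeta-1)^2}{4\zeta},\qquad
 w=\frac{L-\lambda}{L-\mu}=\frac{(\zeta+1)^2}{4\zeta}.
\end{gather*}
Let $E_s$ be the image of the circle $|\zeta|=\re^s$. The ellipses $E_s$ $(s\ge0)$ cover $\CC$, and $E_0=[\mu,L]$. The parallelogram law gives
\begin{equation}\label{cosh}
 |u|+|w|=\cosh s\quad\text{on }E_s.
\end{equation}
For a matrix polynomial $M$ of degree at most $k$, the maximum principle for $\zeta^{-k}M(\lambda(\zeta))$ on $|\zeta|\ge1$ gives Bernstein's inequality
\begin{equation}\label{bern}
 \max_{E_s}\|M\|\le\re^{ks}\max_{E_0}\|M\|.
\end{equation}
Finally, if $\mu>0$, then $\cosh\delta=(L+\mu)/(L-\mu)$, and summing two geometric series yields
\begin{equation}\label{inv}
 \frac1{\lambda(\zeta)}=\frac1{\sqrt{\mu L}}\sum_{k\in\ZZ}\re^{-\delta|k|}\zeta^k\qquad(|\zeta|=1).
\end{equation}

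\section{Optimal essential convergence rate}\label{sec3}
In this section $0<\mu<L$, unless stated otherwise. Put $\Phi_\JT(s)=\re^s$, $\Phi_\OP(s)=\cosh s$, and
\[
 v_\bullet=\min_{s>\delta}\frac{\Phi_\bullet(s)}{s-\delta}\quad(\bullet\in\{\JT,\OP\}),\qquad v_\SP=\infty.
\]
Differentiation gives $v_\JT=\re^{1+\delta}$ and $v_\OP=\sinh s_*$, where $s_*$ is the positive root of $s-\coth s=\delta$. As $\kappa\to\infty$, $s_*$ decreases to the root $s_0=1.1996\ldots$ of $s=\coth s$, and $v_\OP$ decreases to
\[
 v_0:=\sinh s_0=\frac{\cosh s_0}{s_0}=1.5088\ldots.
\]
This is the reciprocal of the Laplace limit known from Kepler's equation.

\begin{thm}\label{lower}
There is a quadratic $f\in\cS$ on $\ell^2(\ZZ)$ with the following property. Let $\bullet\in\{\JT,\OP\}$. Every global solution of a linear-span dynamics that starts from $0$ and has $\sigma_\bullet\le1$ satisfies
\[
 \liminf_{t\to\infty}\frac1t\log\|x(t)-x^\star\|\ge-v_\bullet\delta.
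\]
\end{thm}

\begin{thm}\label{upper}
Let $\bullet\in\{\SP,\JT,\OP\}$ and $0<q<\min\{1,v_\bullet\delta\}$. There is a linear-span dynamics, whose coefficients depend on $f$ only through $\mu$ and $L$, such that for every $f\in\cS$ and every initial state the solution is global and
\[
 \rho(J(t))\to1,\qquad\sigma_\bullet=1,\qquad\|y(t)-\iota x^\star\|=\OO(\re^{-qt}).
\]
\end{thm}

The implied constant may depend on $f$ and on the initial state. Since $v_\OP\delta<v_\JT\delta<1$ for $\kappa\ge53$, the two theorems match in that range.

\begin{cor}\label{main}
Let $\kappa\ge53$ and $\bullet\in\{\JT,\OP\}$. Consider the exponents $q$ for which some linear-span dynamics has global solutions with $\sigma_\bullet\le1$ and $\|x(t)-x^\star\|=\OO(\re^{-qt})$ for all $f\in\cS$ and all starting points. Their supremum is $v_\bullet\delta$.
\end{cor}

Let us explain these statements before proving them. By comparison with~\eqref{delta}, $v_\bullet$ is the number of optimal iterations that an ODE can perform per unit time. For $f(x(t))-f^\star$, all exponents are doubled. Because $\rho(J(t))\to1$, the ODEs of Theorem~\ref{upper} are proper representatives in the sense of~\cite{USM1} and $1$-essential in the sense of~\cite{USM2}. The case $\bullet=\SP$ reflects the classical fact that frozen eigenvalues do not govern time-varying systems (cf.~\cite{MY}).

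The lower bound uses a two-sided version of Nesterov's function, in which information has to travel along a lattice. The idea that a bounded local generator has a finite propagation velocity goes back to Lieb--Robinson~\cite{LR}, and related estimates appear in Krylov approximation of the matrix exponential~\cite{HL}. Our task is to find the exact velocity and to attain it.

\begin{proof}[Proof of Theorem~\ref{lower}]
In this proof, subscripts of $x$ are coordinates in $\ell^2(\ZZ)$, and $e_0$ is the unit vector at $0$. Let
\[
 (Hx)_k=\frac{L+\mu}2x_k-\frac{L-\mu}4(x_{k-1}+x_{k+1}),\qquad
 f(x)=\frac12\langle x,Hx\rangle-\langle e_0,x\rangle.
\]
Under the Fourier transform $x\mapsto\sum_kx_k\zeta^k$, the operator $H$ is multiplication by $\lambda(\zeta)$. Thus $f\in\cS$, and $x_k^\star=\re^{-\delta|k|}/\sqrt{\mu L}$ by~\eqref{inv}.

Evaluate $A$ and $G:=BC$ along the given solution, and put $M(t,\lambda)=A(t)+\lambda G(t)$. The condition on $C\iota$ shows that the solution satisfies the linear ODE
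\begin{equation}\label{lin}
 \dot y=M(t,H)y-G(t)\iota\,e_0,\qquad y(0)=0.
\end{equation}
The difference $J(t)-M(t,H)$ comes from differentiating finitely many scalar coefficients, so it has finite rank.

Fix $\sigma>1$. By assumption there are $t_0$ and $K$ such that $\|J(t_1)\cdots J(t_k)\|\le K\sigma^k$ for all $k$ and all $t_1,\dots,t_k\ge t_0$. We can take $K=1$ if $\bullet=\OP$. Given $\lambda=\lambda(\re^{\ri\vartheta})\in[\mu,L]$, let $h_n$ be the normalized restriction of $(\cos j\vartheta)_j$ to $n\le j\le2n$. Then $(H-\lambda)h_n\to0$ in norm and $h_n\to0$ weakly. Apply the product of Jacobians to $ah_n$ with $a\in\RR^m$, and let $n\to\infty$. The finite-rank terms disappear, and we obtain
\begin{equation}\label{prod}
 \|M(t_1,\lambda)\cdots M(t_k,\lambda)\|\le K\sigma^k\qquad(\lambda\in[\mu,L]).
\end{equation}

Now fix $s>\delta$. We claim that on $E_s$ this product has norm at most $K(\sigma\Phi_\bullet(s))^k$. For $\bullet=\JT$, this is~\eqref{bern}. For $\bullet=\OP$, each factor equals $uM(t_i,L)+wM(t_i,\mu)$, which has norm at most $\sigma\cosh s$ by~\eqref{cosh}. Therefore the transition matrix of $M(\cdot,\lambda)$ from $t'$ to $t$,
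\begin{equation}\label{PB}
 I+\sum_{k\ge1}\int_{t\ge t_1\ge\dots\ge t_k\ge t'}M(t_1,\lambda)\cdots M(t_k,\lambda)\,\mathrm dt_1\cdots\mathrm dt_k,
\end{equation}
has norm at most $K\re^{\sigma\Phi_\bullet(s)(t-t')}$ for $\lambda\in E_s$ and $t\ge t'\ge t_0$.

Let $Y(t,\lambda)$ solve $\dot Y=M(t,\lambda)Y-G(t)\iota$ with $Y(0,\lambda)=0$. It is entire in $\lambda$. By~\eqref{prod}, $G(t)=(M(t,L)-M(t,\mu))/(L-\mu)$ is bounded. Variation of constants thus gives $\|Y(t,\lambda)\|\le K'\re^{\sigma\Phi_\bullet(s)t}$ on $E_s$, with $K'$ independent of $t$. By uniqueness for~\eqref{lin}, $Y(t,\lambda(\zeta))$ is the Fourier transform of $y(t)$. Cauchy's estimate on $|\zeta|=\re^s$ then yields
\[
 |x_k(t)|\le K'\re^{\sigma\Phi_\bullet(s)t-sk}\qquad(k\ge0).
\]
The right-hand side is at most $x_k^\star/2$ for some integer $k=\sigma\Phi_\bullet(s)t/(s-\delta)+\OO(1)$. For this $k$ we have $\|x(t)-x^\star\|\ge\re^{-\delta k}/(2\sqrt{\mu L})$. It remains to choose the minimizing $s$ and to let $\sigma\downarrow1$.
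\end{proof}

\begin{rem}
In this proof, $\tilde y=y-\iota x^\star$ is a nonzero solution of $\dot{\tilde y}=M(t,H)\tilde y$. Using~\eqref{prod} in the series for the backward flow gives $\|\tilde y(t_0)\|\le K\re^{\sigma(t-t_0)}\|\tilde y(t)\|$. Hence, if the error of the whole state is measured, the optimal exponent for $\bullet\in\{\JT,\OP\}$ is $\min\{1,v_\bullet\delta\}$ for every $\kappa>1$.
\end{rem}

We turn to Theorem~\ref{upper}. Our ODE repeatedly computes an approximate Newton step from differences of gradients, as in Jacobian-free Newton methods~\cite{KK}. The following object describes one such computation.

\begin{dfn}
A \emph{chain of duration} $\tau$ consists of vectors $b,c\in\RR^\ell$ and $D(\lambda)=D_0+\lambda D_1$, where $D_0,D_1\in\RR^{\ell\times\ell}$ are strictly lower triangular. Its \emph{output} is the polynomial $c^\top\re^{\tau D(\lambda)}b$. The chain is \emph{$K$-bounded} if
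\[
 \|D(\lambda)^k\|\le K\quad(k\ge0,\ \lambda\in[\mu,L]),\qquad\|b\|\le\frac1{KL},\qquad\|c\|\le1.
\]
\end{dfn}

\begin{prop}\label{chain}
Let $0<q<1$. Suppose that a chain of duration $\tau$ has an output $r$ with $|1+\lambda r(\lambda)|\le\re^{-q(\tau+8)}$ on $[\mu,L]$. Then the conclusion of Theorem~\ref{upper} holds for $\bullet=\SP$. It holds for $\bullet=\JT$ if the chain is $K$-bounded for some $K$, and for $\bullet=\OP$ if the chain is $1$-bounded.
\end{prop}

\begin{proof}
\emph{The ODE.} Put $P=\tau+8$ and $\eta=\re^{-qP}$, and call $[nP,(n+1)P]$ round $n$. Divide each round into four consecutive phases of lengths $2,\tau+2,2,2$. Choose smooth $P$-periodic functions $\chi_1,\dots,\chi_4$ with values in $[0,1]$, supported in the interiors of the respective phases, with integrals $1,\tau,1,1$ over a round.

The state consists of $x\in X$ and registers $z^0,\dots,z^{\nu-1}\in X^\ell$, where $\nu\ge4$ is chosen below. In round $n$, the register $z=z^{n\bmod\nu}$ is \emph{active}, and
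\begin{equation}\label{design}
 \left\{
 \begin{aligned}
 \dot z&=\chi_1\,b\nabla f(x)+\chi_2\Bigl[D_0z+D_1\bigl(\nabla f(x+z_i)-\nabla f(x)\bigr)_{i=1}^\ell\Bigr],\\
 \dot x&=\chi_3\,\frac{c^\top z}{1+t\|c^\top z\|^2}-\frac{\chi_4}L\nabla f(x).
 \end{aligned}
 \right.
\end{equation}
The other registers obey $\dot z^j=-\omega_j(t)z^j$. Here $\omega_j$ is smooth, $\nu P$-periodic and $[0,1]$-valued. It vanishes in the rounds $n\equiv j$ and equals $1$ in the rounds $n\not\equiv j-1,j,j+1\pmod\nu$. This system has the form~\eqref{ode} with $\iota=(1,0,\dots,0)^\top$. Its vector field is globally Lipschitz in $y$, uniformly in $t$, so its solutions are global.

\emph{Global convergence.} The system commutes with translations of $x$ and $f$, so assume $x^\star=0$. Let $a_n=\|x(nP)\|$, and let $\gamma_n$ be the norm of the active register at the start of round $n$. Note that $x$ is constant in phases 1 and 2, and $z$ is constant in phases 3 and 4. Denote this last value of $z$ by $z_n^+$. Gr\"onwall's inequality gives $\|z\|\le K_1(a_n+\gamma_n)$ throughout the round, where $K_1$ depends only on the chain and $L$. The register is then fully damped for $\nu-3$ rounds, so
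\begin{equation}\label{garbage}
 \gamma_{n+\nu}\le K_1\re^{-(\nu-3)P}(a_n+\gamma_n).
\end{equation}
Put
\[
 K_2=1+\max_{\lambda\in[\mu,L]}\|c^\top\re^{\tau D(\lambda)}\|,\qquad
 \varepsilon=1-\re^{-1/(3\kappa)},\qquad h=\frac{\varepsilon\eta}{K_2}.
\]
Since $q<1$, we can fix $\nu$, independently of $f$, so that
\begin{equation}\label{nu}
 K_1\re^{-(\nu-3)P}(1+h)\le h\eta^\nu.
\end{equation}

Phase 3 adds $\theta_nc^\top z_n^+$ to $x$, where
\[
 \theta_n=\int_{nP}^{(n+1)P}\frac{\chi_3(t)}{1+t\|c^\top z_n^+\|^2}\,\mathrm dt\in(0,1].
\]
For $n\ge1$ this displacement has norm at most $(nP)^{-1/2}$. By strong convexity, phase 4 multiplies $\|x\|$ by at most $\re^{-1/\kappa}$. Hence $a_{n+1}\le\re^{-1/\kappa}(a_n+(nP)^{-1/2})$, and $a_n\to0$. The factor in~\eqref{garbage} is less than $1$ by~\eqref{nu}, so $\gamma_n\to0$ as well.

\emph{The rate.} Let $H=\nabla^2f(0)$. Continuity of the Hessian and Gr\"onwall's inequality give
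\[
 z_n^+=\re^{\tau D(H)}\bigl(z(nP)+bHx(nP)\bigr)+\oo(a_n+\gamma_n).
\]
Since $\|I+\theta_nHr(H)\|\le1-\theta_n+\theta_n\eta$, for large $n$ we obtain
\begin{equation}\label{rec}
 a_{n+1}\le\re^{-1/\kappa}\bigl(1-\theta_n+\theta_n\eta+\oo(1)\bigr)a_n+K_2\gamma_n.
\end{equation}

We use the following observation twice. Suppose that $\beta\in[\eta,1]$ and that
\[
 a_{n+1}\le(1-\varepsilon)\beta a_n+K_2\gamma_n\qquad(n\ge n_0).
\]
Choose $E$ so that $a_n\le E\beta^n$ and $\gamma_n\le hE\beta^n$ for $n_0\le n<n_0+\nu$. Then both bounds hold for all $n\ge n_0$ by induction. The first is preserved because $K_2h\le\varepsilon\beta$, and the second because of~\eqref{garbage} and~\eqref{nu}.

By~\eqref{rec}, the observation applies with $\beta=\max\{\eta,\re^{-1/(3\kappa)}\}<1$. Thus $z_n^+$ decays exponentially, and $\theta_n\to1$. Now~\eqref{rec} shows that it applies with $\beta=\eta$. For $n\ge\nu$, the norm of the whole state during round $n$ is at most a constant times $\sum_{j=n-\nu}^n(a_j+\gamma_j)$. We conclude that $\|y(t)\|=\OO(\re^{-qt})$.

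\emph{The speed.} Let $J_*(t)$ be the Jacobian at the equilibrium, which is continuous and periodic. Since $t\|y(t)\|^2\to0$, we have $\|J(t)-J_*(t)\|\to0$. The operator $J_*(t)$ is block diagonal. On the inactive registers its blocks are $-\omega_jI$. On $(x,z)$ it is a number in $[0,1]$ times one of the maps
\begin{equation}\label{four}
 (x,z)\mapsto(0,bHx),\quad(0,D(H)z),\quad(c^\top z,0),\quad(-Hx/L,0).
\end{equation}
The first three are nilpotent, so $\rho(J_*(t))\le1$. The spectral radius is upper semicontinuous and the set $\{J_*(t)\}$ is compact, so $\sigma_\SP\le1$. At every time some $\omega_j$ equals $1$, so $-1$ is an eigenvalue of $J(t)$. This proves $\rho(J(t))\to1$.

If the chain is $K$-bounded, define
\[
 |z|=\max_{k\ge0}\|D(H)^kz\|,\qquad|y|^2=\|x\|^2+\sum_j|z^j|^2.
\]
Then $\|z\|\le|z|\le K\|z\|$, and each map in~\eqref{four} has norm at most $1$ with respect to $|\cdot|$. Hence $\sigma_\JT=1$. If $K=1$, the two norms coincide and $\sigma_\OP=1$.
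\end{proof}

It remains to construct short chains. For the operator norm, the Bernstein basis matches the growth factor $\cosh s$ in the lower bound. Below we use $k!\le\re(k+1)(k/\re)^k$, with $0^0=1$.

\begin{prop}\label{basis}
Let $0\le\mu<L$, $s_0\le s_1\le1.6$, $\delta_1=s_1-\coth s_1$ and $0<v<\sinh s_1$. Let $r_N$ be real polynomials of degree at most $N$ such that
\[
 |r_N|\le K_N\re^{N\max\{s-\delta_1,0\}}\quad\text{on }E_s\quad(s\ge0),
\]
where $K_N$ grows at most polynomially. Then, for large $N$, $r_N$ is the output of a $1$-bounded chain of duration $\tau=N/v$.
\end{prop}

\begin{proof}
Put $n=\lceil N\coth s_1\rceil\ge N$. Index the coordinates by pairs $i,j\ge0$ with $i+j\le n$, ordered by $i+j$, and set
\[
 (D(\lambda)z)_{ij}=uz_{i-1,j}+wz_{i,j-1},
\]
where entries with a negative index are zero. For $\lambda\in[\mu,L]$ this is a convex combination of two truncated shifts, so $\|D(\lambda)\|\le1$. Let $b$ have the single nonzero entry $b_{00}=1/L$. Then
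\[
 (\re^{\tau D(\lambda)}b)_{ij}=\frac{(\tau u)^i(\tau w)^j}{L\,i!\,j!}.
\]
Expand $r_N=\sum_{i=0}^n\beta_i\binom niu^iw^{n-i}$. The output is $r_N$ if we take $c_{i,n-i}=L\beta_i\,n!/\tau^n$ and set the other entries of $c$ to zero.

To bound $\beta_i$, consider $\Pi(U,W)=\sum_i\beta_i\binom niU^iW^{n-i}$ for complex $U,W$ with $|U|+|W|=1$. If $U+W\ne0$, then $\Pi(U,W)=(U+W)^nr_N(\lambda)$, where $\lambda$ is determined by $u=U/(U+W)$. By~\eqref{cosh}, $\lambda\in E_s$ with $\cosh s=1/|U+W|$. Thus, using continuity when $U+W=0$,
\[
 |\Pi(U,W)|\le K_N\sup_{s\ge0}\frac{\re^{N\max\{s-\delta_1,0\}}}{\cosh^ns}
 \le K_N\Bigl(\frac{\re}{\cosh s_1}\Bigr)^n.
\]
For $s\le\delta_1$, the last inequality follows from $\cosh s_1\le\cosh1.6<\re$. For $s\ge\delta_1$, it follows from $N\le n\tanh s_1$, because the concave function $(s-\delta_1)\tanh s_1-\log\cosh s$ takes its maximum $1-\log\cosh s_1$ at $s_1$.

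Apply Cauchy's estimate on the torus $|U|=i/n$, $|W|=1-i/n$. The number $\binom ni(i/n)^i(1-i/n)^{n-i}$ is the largest of $n+1$ binomial probabilities, so it is at least $1/(n+1)$. Hence $|\beta_i|\le(n+1)K_N(\re/\cosh s_1)^n$, and
\[
 \|c\|\le\re L(n+1)^3K_N\Bigl(\frac n{\tau\cosh s_1}\Bigr)^n.
\]
The ratio in parentheses tends to $v/\sinh s_1<1$, so $\|c\|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We truncate~\eqref{inv} and put
\[
 r_N=-\frac1{\sqrt{\mu L}}\sum_{|k|\le N}\re^{-\delta|k|}\zeta^k.
\]
This is a real polynomial of degree $N$ in $\lambda$, and $1+\lambda r_N(\lambda)=\OO(\re^{-\delta N})$ uniformly on $[\mu,L]$. By Proposition~\ref{chain}, it suffices to fix some $v>q/\delta$ and to realize $r_N$, for large $N$, by a suitable chain of duration $\tau=N/v$.

For $\bullet=\OP$, take $s_1=\min\{s_*,1.6\}$. Then $0<\delta_1\le\delta$, and $\delta_1\sinh s_1$ is either $v_\OP\delta$ or $1.22\ldots$. In both cases it exceeds $q$, so we can choose $v$ with $q/\delta<v<\sinh s_1$. Proposition~\ref{basis} applies with $K_N=(2N+1)/\sqrt{\mu L}$.

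For the other two cases, choose $q/\delta<v<v_\bullet$. We use the Chebyshev polynomials $U_k=(\zeta^{k+1}-\zeta^{-k-1})/(\zeta-\zeta^{-1})$ and the matrix
\[
 V=\begin{pmatrix}\zeta+\zeta^{-1}&-1\\1&0\end{pmatrix},\qquad
 V^k=\begin{pmatrix}U_k&-U_{k-1}\\U_{k-1}&-U_{k-2}\end{pmatrix}.
\]
The matrix $V$ is affine in $\lambda$, and $\|V^k\|\le2(k+1)$ on $[\mu,L]$. Since $\zeta^k+\zeta^{-k}=U_k-U_{k-2}$ for $k\ge1$, we have $r_N=\sum_{k=0}^N\beta_kU_k$ with $|\beta_k|\le\re^{-\delta k}/\sqrt{\mu L}$.

On blocks $z_0,\dots,z_{N+2}\in\RR^2$, set $(Dz)_0=0$ and $(Dz)_k=Vz_{k-1}$. All powers of $D$ are bounded on $[\mu,L]$ by $K=2(N+3)$. Let $b$ have the single nonzero block $b_0=(0,-1)^\top/(KL)$. The second entry of block $k+2$ of $\re^{\tau D}b$ is $\tau^{k+2}U_k/(KL(k+2)!)$. We let the corresponding entry of $c$ be $KL\beta_k(k+2)!/\tau^{k+2}$, and set the others to zero. The output is $r_N$, which settles $\bullet=\SP$. If $v<\re^{1+\delta}$, then $k\le N=v\tau$ gives
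\[
 \|c\|\le\frac{\re K\sqrt\kappa}{\tau^2}\sum_{k\ge0}(k+2)^3\bigl(v\re^{-1-\delta}\bigr)^k=\OO(1/N).
\]
Thus the chain is $K$-bounded for large $N$, which settles $\bullet=\JT$.
\end{proof}

\section{Illustrating examples}\label{sec4}
We first compare Corollary~\ref{main} with a familiar model. The heavy-ball ODE
\[
 \ddot x+\frac2{\sqrt\kappa}\dot x+\frac1L\nabla f(x)=0
\]
has linearized eigenvalues $-\kappa^{-1/2}\pm\ri\sqrt{(\lambda-\mu)/L}$, whose modulus is $\sqrt{\lambda/L}\le1$. So it has $\sigma_\JT\le1$ and asymptotic exponent $\kappa^{-1/2}$. The optimum under this normalization is larger by a factor tending to $2\re$. For $\kappa=100$, the heavy-ball exponent is $0.1$, whereas
\[
 \delta\approx0.201,\qquad v_\OP\delta\approx0.359,\qquad v_\JT\delta\approx0.667.
\]

An exponent above $\delta$ has to be paid for in discretization. On the function of Theorem~\ref{lower}, an evaluation of $g$ extends the support of the state by at most one site in each direction. An explicit Runge--Kutta method therefore needs, asymptotically, at least $q/\delta$ evaluations of $g$ per unit time to retain the exponent $q$, whatever its stability domain is.

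Next, we show that $v_0$ and $\re$ also appear when the bounds hold uniformly over a problem class. Fix a horizon $T$ and a class of operators $F$, which take the place of $\nabla f$ in~\eqref{ode}. We call a linear-span dynamics \emph{admissible} if $\iota=(1,0,\dots,0)^\top$ and $g(\cdot,t)$ is $1$-Lipschitz on $X^m$ for all $t\in[0,T]$ and all $F$ in the class. The dynamics, including $m$ and $m'$, may depend on $T$. Let $\mathcal E(T)$ be the infimum over admissible dynamics of the worst error at time $T$. The worst case is over all $X$, all $F$ in the class, and all starting points within distance $R$ of a zero of $F$.

\begin{thm}\label{quad}
For convex quadratics with $\nabla^2f\preceq LI$, with $F=\nabla f$ and the error $f(x(T))-f^\star$,
\[
 \mathcal E(T)=(1+\oo(1))\frac{LR^2}{8v_0^2T^2}\qquad(T\to\infty).
\]
\end{thm}

\begin{proof}
We use the following classical facts (cf.~\cite{Nemirovsky}). The polynomial $p_N$ of degree $N$ defined by
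\[
 p_N(L\sin^2\vartheta)=\frac{\sin((2N+1)\vartheta)}{(2N+1)\sin\vartheta}
\]
satisfies $p_N(0)=1$, and on $[0,L]$ it satisfies $|p_N|\le1$ and $\lambda p_N^2\le L/(2N+1)^2$. Conversely, there are a matrix $0\preceq H_0\preceq LI$ and a unit vector $\xi$ such that $\|H_0^{1/2}p(H_0)\xi\|^2\ge L/(2N+1)^2$ for every real polynomial $p$ of degree at most $N$ with $p(0)=1$. Below we take $\mu=0$.

For the upper bound, fix $v<v_0$ and put $N=\lfloor v(T-6)\rfloor$ and $r_N=(p_N-1)/\lambda$. Markov's inequality for polynomials and~\eqref{bern} give $|r_N|\le2N^2\re^{Ns}/L$ on $E_s$. For large $T$, Proposition~\ref{basis} with $s_1=s_0$ provides a $1$-bounded chain of duration $N/v$ with output $r_N$. Run the first three phases of~\eqref{design} once, with one register and with the denominator $1+t\|c^\top z\|^2$ removed, and then set $g=0$. For quadratic $f$ the vector field is affine, and it is $1$-Lipschitz by~\eqref{four}. We obtain $x(T)-x^\star=p_N(\nabla^2f)(x^{(0)}-x^\star)$, so the error is at most $LR^2/(2(2N+1)^2)$.

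For the lower bound, fix $v>v_0$ and put $N=\lceil vT\rceil$. Let $H=H_0\oplus0\oplus LI$, where the last two summands act on $\ell^2$. Take $f(x)=\langle x,Hx\rangle/2$ and $x^{(0)}=(R\xi,0,0)$. Testing the Jacobian on orthonormal sequences in the two added summands, as in the proof of~\eqref{prod}, gives $\|M(t,0)\|\le1$ and $\|M(t,L)\|\le1$. By~\eqref{cosh} and~\eqref{PB}, $x(T)=\psi(H)x^{(0)}$ for a real entire function $\psi$ with $|\psi|\le\re^{T\cosh s_0}$ on $E_{s_0}$. Also $\psi(0)=1$, since $A\iota=0$.

Truncate the Laurent series of $\psi(\lambda(\zeta))$ at $|k|\le N$. This gives a polynomial $p$ of degree at most $N$ in $\lambda$, and Cauchy's estimate gives $|p-\psi|=\OO(\re^{-(v-v_0)s_0T})$ on $[0,L]$. After adding a constant of the same order, we have $p(0)=1$. Hence the error is at least $(1-\oo(1))LR^2/(2(2N+1)^2)$. We let $v\to v_0$ in both bounds.
\end{proof}

In the last example the operators are nonlinear and need not be differentiable. The upper bound uses a travelling wave, whose profile is the one known for fronts with a cutoff~\cite{BD}.

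\begin{thm}\label{fix}
For $F=I-S$ with $S:X\to X$ nonexpansive, and the error $\|F(x(T))\|$,
\[
 \mathcal E(T)=(1+\oo(1))\frac{2R}{\re T}\qquad(T\to\infty).
\]
\end{thm}

\begin{proof}
For the lower bound, fix $v>\re$ and put $N=\lceil vT\rceil$. We use the instance of Park--Ryu~\cite{PR},
\[
 S_0x=(-x_{N+1},x_1,\dots,x_N),\qquad x^{(0)}=\frac R{\sqrt{N+1}}(1,\dots,1)\in\RR^{N+1}.
\]
Let $S$ be the direct sum of countably many copies of $S_0$, and place $x^{(0)}$ in the first copy. Here $\dot y=M(t,F)y$, and $J(t)-M(t,F)$ has finite rank. Moving a test vector to ever later copies shows that $\|M(t,F)\|\le1$.

Expand $y(T)$ by~\eqref{PB}. The $k$th term has norm at most $RT^k/k!$, so the sum over $k>N$ is exponentially small in $T$. Since $A\iota=0$, the components of the terms with $1\le k\le N$ lie in the span of $Fx^{(0)},\dots,F^Nx^{(0)}$. All these vectors have last coordinate zero. Thus $x(T)$ is exponentially close to a point $x\in\RR^{N+1}$ with $x_{N+1}=R/\sqrt{N+1}$. The coordinates of $Fx$ sum to $2x_{N+1}$, so $\|Fx\|\ge2R/(N+1)$. We then let $v\downarrow\re$.

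For the upper bound, we use Lieder's theorem~\cite{Lieder}: if $S$ is nonexpansive and has a fixed point within distance $R$ of $x^{(0)}$, the Halpern iterates
\[
 x^{(k)}=x^{(0)}+\frac k{k+1}\bigl(S(x^{(k-1)})-x^{(0)}\bigr)
\]
satisfy $\|F(x^{(N)})\|\le2R/(N+1)$. Fix $v<\re$. It suffices to reach $x^{(N)}$ by an admissible dynamics in time $N/v+\OO(1)$.

For small $\omega>0$, the function $\phi(s)=\re^{s\omega\cot\omega}\sin\omega s$ satisfies
\[
 \phi'(s)=a\phi(s+1),\qquad a=\frac\omega{\sin\omega}\re^{-\omega\cot\omega}.
\]
Since $a\to1/\re$ as $\omega\to0$, we can fix $\omega$ with $va<1$. On $[0,\pi/\omega]$, the function $\phi$ increases up to $\Lambda=\pi/\omega-1$ and decreases afterwards. Replace it by $0$ for $s<0$ and by $\phi(\Lambda)$ for $s>\Lambda$. Then $0\le\phi'(s)\le a\phi(s+1)$ almost everywhere. This inequality survives convolution with a smooth probability density supported in $[0,1]$, and multiplication by a small positive constant. We thus obtain a smooth $\phi$, independent of $N$, which vanishes for $s\le0$, is constant for $s\ge\Lambda+1$, and satisfies
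\[
 \phi(1)>0,\qquad0\le\phi'(s)\le a\phi(s+1),\qquad
 2v\Bigl(\sum_{k\in\ZZ}\phi'(s-k)^2\Bigr)^{1/2}\le1-va.
\]

Put $\phi_k(t)=\phi(vt-k)$ and $z_0=0$, and consider
\[
 \dot x=0,\qquad
 \dot z_k=\frac k{k+1}\dot\phi_k\Bigl[S\Bigl(x+\frac{z_{k-1}}{\phi_{k-1}}\Bigr)-x\Bigr]\quad(k=1,\dots,N).
\]
On the support of $\dot\phi_k$ we have $\phi_{k-1}\ge\phi(1)$, so $1/\phi_{k-1}$ can be replaced elsewhere by a smooth extension. Substituting $S=I-F$ puts the system in the form~\eqref{ode}. Since $\dot\phi_k\le va\phi_{k-1}$, the differences between any two states satisfy
\[
 \|\Delta g\|\le(1-va)\|\Delta x\|+va\|\Delta z\|\le\|\Delta y\|.
\]
By induction on $k$, the solution is $z_k(t)=\phi_k(t)(x^{(k)}-x^{(0)})$. The vector field vanishes after time $(N+\Lambda+1)/v$. We then run $\dot x=\chi(t)z_N$, $\dot z=0$, with a smooth compactly supported $\chi$ satisfying $0\le\chi\le1$ and $\int\chi=1/\phi(\Lambda+1)$. This field is $1$-Lipschitz, and it moves $x$ to $x^{(N)}$ in a time independent of $N$.
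\end{proof}

Our constructions use more auxiliary variables and more simultaneous evaluations as they approach the optimal constants. They show that the lower bounds are sharp, and we do not propose them as practical methods. We have not determined the optimal constants for ODEs with a single gradient evaluation, or the analogue of Theorem~\ref{quad} for non-quadratic convex functions.

\begin{thebibliography}{99}
\bibitem{BD} \'E.~Brunet and B.~Derrida, Shift in the velocity of a front due to a cutoff, Phys. Rev. E, 56 (1997), 2597--2604.
\bibitem{HL} M.~Hochbruck and C.~Lubich, On Krylov subspace approximations to the matrix exponential operator, SIAM J. Numer. Anal., 34 (1997), 1911--1925.
\bibitem{KK} D.~A.~Knoll and D.~E.~Keyes, Jacobian-free Newton--Krylov methods: a survey of approaches and applications, J. Comput. Phys., 193 (2004), 357--397.
\bibitem{LR} E.~H.~Lieb and D.~W.~Robinson, The finite group velocity of quantum spin systems, Comm. Math. Phys., 28 (1972), 251--257.
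\bibitem{Lieder} F.~Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett., 15 (2021), 405--418.
\bibitem{MY} L.~Markus and H.~Yamabe, Global stability criteria for differential systems, Osaka Math. J., 12 (1960), 305--317.
\bibitem{MJ} M.~Muehlebach and M.~I.~Jordan, Continuous-time lower bounds for gradient-based algorithms, in: Proc. ICML, 2020; arXiv:2002.03546.
\bibitem{Nemirovsky} A.~S.~Nemirovsky, Information-based complexity of linear operator equations, J. Complexity, 8 (1992), 153--175.
\bibitem{Nesterov} Y.~Nesterov, Lectures on Convex Optimization, 2nd ed., Springer, 2018.
\bibitem{PR} J.~Park and E.~K.~Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: Proc. ICML, 2022.
\bibitem{RS} G.-C.~Rota and G.~Strang, A note on the joint spectral radius, Indag. Math., 22 (1960), 379--381.
\bibitem{Su} W.~Su, S.~Boyd and E.~J.~Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res., 17(153) (2016), 1--43.
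\bibitem{USM1} K.~Ushiyama, S.~Sato and T.~Matsuo, Essential convergence rate of ordinary differential equations appearing in optimization, JSIAM Lett., 14 (2022), 119--122.
\bibitem{USM2} K.~Ushiyama, S.~Sato and T.~Matsuo, Essential convergence rates of continuous-time models for optimization methods, arXiv:2512.23317, 2025.
\bibitem{Wibisono} A.~Wibisono, A.~C.~Wilson and M.~I.~Jordan, A variational perspective on accelerated methods in optimization, Proc. Natl. Acad. Sci. USA, 113 (2016), E7351--E7358.
\end{thebibliography}

\end{document}
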